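\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\bI{\mathbf{I}}
\def\Var{{\rm Var}}
\def\Fcal{\mathcal{F}}
\def\Gcal{\mathcal{G}}
\def\Rcal{\mathcal{R}}

\begin{document}
\title{The Limits of Self-Supervised Metric Learning:\\ Nearest Neighbors under Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a factor model for multi-view data, \citet{wang21} showed that a distance learned without labels lets the $k$-nearest neighbor classifier converge as if the data had the latent dimension $K$ instead of the ambient dimension $d$. That result assumes that the noise inside the factor subspace is independent of the noise outside it. We determine what the best label-free distance, linear or not, can guarantee when the two are only uncorrelated. If any fixed class imbalance is allowed, no distance improves on the $d$-dimensional Euclidean rate, even with one factor, isotropic noise and unlimited unlabeled data. If the classes are balanced, the optimal effective dimension is $\min(d,2K)$. A single formula, sharp up to a logarithmic factor, covers every level of imbalance. The upper bound comes from a distance under which nearest neighbors imitate any linear probe, at a quadratic cost in labels that we show is necessary. A linear probe on self-supervised features keeps the effective dimension $K$ throughout.
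\end{abstract}

\section{Introduction}

\subsection{Metric Learning and Nearest Neighbors in Multi-View Data}

Self-supervised metric learning uses several views of each unlabeled sample to choose a distance, which is then passed to a downstream method such as the $k$-nearest neighbor ($k$-NN) classifier. \citet{wang21} analyzed this procedure in the factor model
$$
X_{i,j}=BZ_i+\epsilon_{i,j},\qquad Z_i\in\RR^K,\quad X_{i,j}\in\RR^d,
$$
where the label depends on the views only through $Z_i$. Suppose there are $s$ labeled points, the regression function has H\"older exponent $\alpha$, and the margin exponent is $\beta$. Theorem~2 of that paper states that a learned Mahalanobis distance improves the excess risk of $k$-NN
$$
\text{from}\qquad s^{-\alpha(1+\beta)/(2\alpha+d)}\qquad\text{to}\qquad s^{-\alpha(1+\beta)/(2\alpha+K)}.
$$

The improvement rests on the assumption that the projections of the noise onto the column space of $B$ and onto its orthogonal complement are independent. For Gaussian noise this follows from isotropy. For other noise it does not, and the coordinates outside the subspace may then help to denoise the coordinates inside it. One might expect a nonlinear distance to use this information and restore the $K$-dimensional rate, since the label still depends on only $K$ factors. \citet{wang21} closes by asking whether the theory extends to distances learned by deep networks.

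\subsection{Distances and Representations}

Nonlinear distances do succeed under other structural assumptions. \citet{wang22} obtains the latent-dimensional rate for $k$-NN on a product manifold, where the latent variable is a function of the view. For general view distributions, the guarantees of \citet{lee21}, \citet{tosh21} and \citet{haochen21} concern a different downstream method, a linear classifier on learned features, called a linear probe. This leaves two questions. Can a well-chosen distance always do what a linear probe does? If not, how much is lost?

The available lower bounds do not settle these questions. Those of \citet{wang21} treat three particular Mahalanobis distances, and that of \citet{chaudhuri14} is expressed through the balls of a given metric. Lower bounds valid for all classifiers cannot separate two methods. Closest in spirit is the work of \citet{tan21}, who show that honest trees averaging over axis-aligned cells suffer the curse of dimensionality in additive regression. Here we must handle neighborhoods of arbitrary shape, and only the sign of their average matters. Our argument uses the nonnegativity of the weights, which is a classical obstacle to bias reduction (\citealp{korovkin60}; see \citealp{samworth12} for nearest neighbors).

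\subsection{A Minimax Perspective}

We give the metric learner the exact distribution of the unlabeled data and let it choose any distance. We then measure the worst excess risk of $k$-NN over smooth labelings. Table~\ref{tb:main} summarizes the results. To our knowledge, these are the first rates for $k$-NN under dependent noise that are optimal over all label-free distances.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline\hline
Noise components & Method & Classes & Dimension $d_{\rm eff}$\\
\hline
independent & $k$-NN \citep{wang21} & arbitrary & $K$\\
uncorrelated & $k$-NN, best distance & arbitrary & $d$\\
uncorrelated & $k$-NN, best distance & balanced & $\min(d,2K)$\\
uncorrelated & linear probe & arbitrary & $K$\\
\hline\hline
\end{tabular}
\caption{Without a margin condition, the excess risk is $s^{-\alpha/(2\alpha+d_{\rm eff})}$. The second row is sharp up to constants and the third up to a logarithmic factor.}
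\label{tb:main}
\end{table}

The second row shows that the independence assumption cannot be weakened to isotropy, however rich the family of distances. The third row shows that class balance removes the dependence on $d$, but only at the price of doubling the latent dimension. More generally, if $|\EE Y|\le\tau$, the optimal rate is
$$
\min\left\{(\tau+s^{-1/2})^{\alpha/(\alpha+K)},\ s^{-\alpha/(2\alpha+d)}\right\}
$$
up to a logarithmic factor.

Section~\ref{sc:model} sets up the model. Section~\ref{sc:limit} treats unbalanced classes, and Section~\ref{sc:balanced} constructs the new distance and gives the general rate. The proofs are in the Supplementary Material.

\section{A Multi-View Model with Dependent Noise}
\label{sc:model}

Let $1\le K<d$. As in \citet{wang21}, $\Var(Z)=I_K$, the matrix $\Lambda=B^TB$ is diagonal and positive definite, and $U=B\Lambda^{-1/2}$. With $V=\Lambda^{1/2}Z$, a view is
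$$
X=UV+\epsilon .
$$
Different views of a sample share $V$. Their noise vectors are i.i.d., centered, and independent of $(V,Y)$, where $Y\in\{-1,1\}$ is the label. Both $V$ and $\epsilon$ have Lebesgue densities. We call $U$ together with the laws of $V$ and $\epsilon$ a \emph{view model}, and write $\mu$ for the law of $X$.

\begin{assumption}
\label{ap:view}
The view model satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $\Var(\epsilon)=\sigma^2I_d$ for some $\sigma>0$.
\item $\|V\|\le R$ and $\|\epsilon\|\le R$.
\item The density of $X$ is at least $\mu_0$ on its support. A ball of radius $t\le1$ centered in the support has $\mu$-mass at least $\mu_0t^d$.
\end{enumerate}
\end{assumption}

Condition (a) replaces the independence assumption. It only makes our lower bounds stronger, and no upper bound uses it. Condition (c) is the density condition of \citet{wang21} together with the usual regularity of the support \citep{audibert07}. We fix $R\ge7\sqrt d$ and a constant $\mu_0>0$ that is small enough in terms of $d$.

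A \emph{task} is a function $g:\RR^K\to[-1,1]$ with $g(V)=\EE(Y|V)$. We use the signed regression function
$$
\eta(x)=\EE(Y|X=x)=\EE(g(V)|X=x).
$$

\begin{assumption}
\label{ap:task}
For fixed $0<\alpha\le1$, $L>0$ and $C_0\ge1$, the task satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item Both $g$ on $\RR^K$ and $\eta$ on the support of $\mu$ are $\alpha$-H\"older with constant $L$.
\item $\mu(0<|\eta|\le t)\le C_0t^\beta$ for all $t>0$.
\item $|\EE Y|\le\tau$.
\end{enumerate}
\end{assumption}

Condition (b) is void when $\beta=0$, and condition (c) is void when $\tau=1$.

The downstream data are i.i.d.\ single-view pairs $(X_1,Y_1),\ldots,(X_s,Y_s)$, independent of the unlabeled data. If $f^\ast={\rm sign}(\eta)$ is the Bayes rule, with ${\rm sign}(0)=1$, the excess risk of a classifier $\hat f$ is
$$
r(\hat f)=\PP(Y\ne\hat f(X))-\PP(Y\ne f^\ast(X))=\EE\left[|\eta(X)|\,\bI(\hat f(X)\ne f^\ast(X))\right].
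$$
We write $r(D)$ for the excess risk of the majority vote among the $k$ nearest neighbors under a distance $D$. The quantity of interest is
$$
\Rcal_s(\beta,\tau)=\sup_{\text{view models}}\ \inf_{D,k}\ \sup_{\text{tasks}}\ r(D),
$$
where the suprema are subject to Assumptions~\ref{ap:view} and \ref{ap:task}. The distance may be any measurable function of two points. The choice of $D$, $k$ and the tie-breaking rule may be random and may depend on the view model and on $s$, but not on the labels. This includes every distance that a neural network could learn from any number of unlabeled samples and views.

Unless stated otherwise, $\lesssim$ and $\asymp$ hold for all large $s$, with constants depending only on $d,K,\alpha,\beta,L,C_0,R$ and $\mu_0$.

\section{The Limit of Metric Learning}
\label{sc:limit}

Call a classification rule \emph{monotone} if changing a training label from $-1$ to $1$, with everything else fixed, never changes a prediction from $1$ to $-1$. The rule may depend arbitrarily on $X_1,\ldots,X_s$, on the view model and on independent randomness. $k$-NN is monotone under every label-free distance. So are kernel votes and graph label propagation with nonnegative label-free weights.

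\begin{theorem}
\label{thm:curse}
Suppose $0\le\alpha\beta<K$. For every fixed $\tau\in(0,1]$,
$$
\Rcal_s(\beta,\tau)\asymp s^{-\alpha(1+\beta)/(2\alpha+d)}.
$$
The Euclidean distance attains the upper bound. The lower bound holds for all monotone rules.
\end{theorem}

In the worst case, then, metric learning gains only a constant factor. As usual in minimax theory, the hard view model depends on $s$. Its noise is uniformly within $o(1)$ of a vector with independent coordinates, and the condition number of $\Lambda$ is bounded.

The construction works as follows. Each view $x$ narrows the latent variable down to a set $S(x)$ of $\ell$ equally likely grid sites, whose pattern is dictated by the coordinates outside the factor subspace. Raise $g$ by $\ell$ units on $S(x)$, and lower it by $\ell-1$ units on a small block containing $S(x)$. Then $\eta(x)$ rises by one unit, while $\eta$ does not rise at any view with a different candidate set. A monotone rule can follow this change only by using training points with exactly the same candidate set as $x$. Those points are as rare as the points of one cell in a $d$-dimensional grid.

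\section{Metric Learning with Balanced Classes}
\label{sc:balanced}

\subsection{Features from a Second View}

The difficulty in Theorem~\ref{thm:curse} lies in the downstream method. To see this, we use the idea of predicting one view from another \citep{lee21}. Let $X$ and $X'$ be two views of one sample, and define
$$
\Fcal_h=\left\{x\mapsto\EE\big(\pi(U^TX')\,\big|\,X=x\big):\ \pi\text{ is a polynomial of degree at most }h\right\}.
$$
The column space of $U$ is the range of ${\rm Cov}(X,X')=BB^T$, so $\Fcal_h$ is determined by the law of two unlabeled views. Given an orthonormal basis $(f_j)$ of $\Fcal_h$ in $L^2(\mu)$, the linear probe is
$$
\hat f_{\rm lin}(x)={\rm sign}\Big(\sum_j f_j(x)\,\frac1s\sum_{i=1}^sY_if_j(X_i)\Big).
$$

\begin{proposition}
\label{prop:probe}
Suppose Assumptions~\ref{ap:view}(b) and \ref{ap:task}(a) hold, and let $h=\lceil s^{1/(2\alpha+K)}\rceil$. Then $r(\hat f_{\rm lin})\le Cs^{-\alpha/(2\alpha+K)}$ for all $s$, where $C$ depends only on $K$, $\alpha$, $L$ and the bound on $\|V\|$.
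\end{proposition}

When $d$ grows, the gap between the two methods is exponential.

\begin{corollary}
\label{cor:exp}
Let $K=1$ and fix $\alpha$ and $L$. For every large $d$ there is a view model with bounded isotropic noise for which the following holds over the tasks satisfying Assumption~\ref{ap:task}(a). Every monotone rule with $s\le d^{8d}$ labels has worst-case excess risk at least $d^{-13}$. The linear probe has worst-case excess risk below $d^{-13}$ with a number of labels polynomial in $d$.
\end{corollary}

\subsection{From Features to a Distance}

We now turn an arbitrary space $\Fcal$ of bounded features, of dimension $P\ge1$ in $L^2(\mu)$, into a distance.

\begin{enumerate}
\item Choose a basis $\phi=(\phi_1,\ldots,\phi_P)^T$ of $\Fcal$ such that
\begin{equation}
\label{eq:lewis}
\EE\,\frac{\phi(X)\phi(X)^T}{\omega(X)}=I_P,\qquad\text{where }\ \omega=(P^2+\|\phi\|^2)^{1/2},
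\end{equation}
and put $\psi=\phi/\omega$. This is a regularized form of the change of density of \citet{lewis78}. Lemma~\ref{lm:lewis} shows that the basis exists.
\item Partition $\RR^d$ into finitely many Borel sets of $\mu$-mass at most $s^{-3}$. Let $j(x)$ be the index of the part containing $x$, and give the parts independent marks $\zeta_j$, uniform on $[0,8]$.
\item With $e_j$ the standard basis vectors, set $D_\Fcal(x,x')=\|\Theta(x)-\Theta(x')\|^2$, where
$$
\Theta(x)=\left(\frac{\psi(x)}{\sqrt2},\ \Big(\zeta_{j(x)}+\frac{1-\|\psi(x)\|^2}{2}\Big)^{1/2}e_{j(x)}\right).
$$
\end{enumerate}

\begin{theorem}
\label{thm:emulate}
Let $\mu$ be atomless, $s\ge2$ and $k=\lfloor s/2\rfloor$. For every conditional law of $Y$ given $X$,
$$
r(D_\Fcal)\le\sqrt2\inf_{f\in\Fcal}\|\eta-f\|_{L^2(\mu)}+32P\left(|\EE Y|+s^{-1/2}\right).
$$
\end{theorem}

The neighborhoods of $D_\Fcal$ contain half of the data. Because of the marks, the chance that $x'$ is a neighbor of $x$ is an affine function of $\langle\psi(x),\psi(x')\rangle$. The linear part reproduces a weighted least squares fit. The constant part contributes a multiple of $\EE Y$, which vanishes for balanced classes.

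\subsection{The Minimax Rate}

Theorem~\ref{thm:emulate} asks for about $P^2$ labels where a linear probe needs about $P$. The next theorem shows that no other distance does substantially better.

\begin{theorem}
\label{thm:balanced}
Let $\rho_s(\tau)=\min\{(\tau+s^{-1/2})^{\alpha/(\alpha+K)},\,s^{-\alpha/(2\alpha+d)}\}$. Uniformly in $\tau\in[0,1]$,
$$
\frac{\rho_s(\tau)}{\log^4s}\ \lesssim\ \Rcal_s(0,\tau)\ \lesssim\ \rho_s(\tau).
$$
The upper bound is attained by $D_{\Fcal_h}$ for a suitable $h$ or by the Euclidean distance. The lower bound holds for all monotone rules.
\end{theorem}

For $\tau\le s^{-1/2}$, and in particular for exactly balanced classes,
$$
\rho_s(\tau)\asymp s^{-\alpha/(2\alpha+\min(d,2K))}.
$$
The number $2K$ can be read off from the perturbation in Section~\ref{sc:limit}. On a grid of spacing $1/q$, and ignoring logarithms, it lowers $g$ by $q^{-\alpha}$ on a block of mass $q^{-K}$. To preserve balance, $g$ must rise by $q^{-\alpha-K}$ everywhere else. A monotone rule can use this rise only when it exceeds the sampling error $s^{-1/2}$, that is, when $s\ge q^{2\alpha+2K}$.

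Theorem~\ref{thm:balanced} also shows that the factor $P$ in Theorem~\ref{thm:emulate} cannot be replaced by $P^\gamma$ with $\gamma<1$, whatever the distance and the constants, even when $\EE Y=0$. Applied to $\Fcal_h$, such a bound would give the rate $s^{-\alpha/(2\alpha+2\gamma K)}$, which is impossible for $d\ge2K$.

\section{Conclusion}

Once the noise components are allowed to be dependent, the best label-free distance gives $k$-NN the effective dimension $d$ in general and $\min(d,2K)$ for balanced classes, while a linear probe retains the dimension $K$. The gap is caused by the monotonicity of the vote, so more unlabeled data or a richer embedding cannot close it. The lower bounds do not cover procedures that use the labels to tune the distance, $k$ or the voting threshold, since these need not be monotone.

Three questions remain open. Theorem~\ref{thm:balanced} has a logarithmic gap, and it does not treat $\beta>0$. Finally, our upper bounds use the exact law of two views, and we have not determined how many unlabeled samples are needed to attain them.

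\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}
\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

\section{Proofs}

The proofs rely on three lemmas, stated and proved in Section~\ref{sc:lemmas}. The main construction is Lemma~\ref{lm:hard}. We also use the fact that ${\rm sign}(\hat\eta)\ne{\rm sign}(\eta)$ implies $|\eta|\le|\hat\eta-\eta|$.

\subsection{Proof of Theorem~\ref{thm:curse}}

\subsubsection{Upper bound}

This is the standard argument \citep{chaudhuri14,wang21}. Take the Euclidean distance, $k=\lceil s^{2\alpha/(2\alpha+d)}\rceil$ and $t=(2k/(\mu_0s))^{1/d}$. Then $t^\alpha\asymp k^{-1/2}$, and $t\le1$ for large $s$. By Assumption~\ref{ap:view}(c) and the Chernoff bound, the $k$ nearest neighbors of a support point $x$ lie within distance $t$ with probability at least $1-e^{-k/4}$.

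Condition on $X_1,\ldots,X_s$ in this event, and suppose $|\eta(x)|>2Lt^\alpha$. The mean of the average vote then has the sign of $\eta(x)$ and size at least $|\eta(x)|/2$. By Hoeffding's inequality, the vote disagrees with $f^\ast(x)$ with probability at most $e^{-k\eta(x)^2/8}$. Hence
$$
r(\|\cdot\|^2)\le e^{-k/4}+\EE\left[|\eta|\,\bI(|\eta|\le2Lt^\alpha)\right]+\EE\left[|\eta|\,e^{-k\eta^2/8}\right]\lesssim k^{-(1+\beta)/2}.
$$
The last step uses Assumption~\ref{ap:task}(b), after splitting the final expectation at the levels $|\eta|=2^jk^{-1/2}$, $j\ge0$.

\subsubsection{Lower bound}

Let $\varepsilon=\min(1,K-\alpha\beta)/2$. We apply Lemma~\ref{lm:hard} with
$$
q=\lceil s^{1/(2\alpha+d)}\rceil,\quad \ell=2+\lceil(d-K)/\varepsilon\rceil,\quad H=\ell\lceil q^\varepsilon\rceil,\quad M=\left\lfloor\frac{t_0^\beta q^K}{8H}\right\rfloor,
$$
where $t_0=a/(2\ell^3)\asymp q^{-\alpha}$ and $a$ is defined in the lemma. The number $\ell$ is constant, $q/H\to\infty$ and $q^{K-\alpha\beta}/H\to\infty$. So for large $s$, condition \eqref{eq:cond} holds, $M\ge1$, and $t_0^\beta/4\le p\le t_0^\beta/2$.

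Every task in $\Gcal_1$ has $|\EE Y|\le a\le\tau$ for large $s$, and
$$
\mu(0<|\eta|\le t)\le2p\,\bI(t\ge t_0)\le t^\beta .
$$
These tasks therefore satisfy Assumption~\ref{ap:task}. The lemma gives the lower bound $pa/(640\ell^4)\asymp q^{-\alpha(1+\beta)}$ for every monotone rule. \qed

\subsection{Proof of Proposition~\ref{prop:probe} and Corollary~\ref{cor:exp}}

Let $\hat\eta$ be the function inside the sign in $\hat f_{\rm lin}$. Its $j$th coefficient is unbiased for $\EE[\eta(X)f_j(X)]$ and has variance at most $1/s$. By Lemma~\ref{lm:features},
$$
r(\hat f_{\rm lin})^2\le\EE\|\hat\eta-\eta\|_{L^2(\mu)}^2\le Ch^{-2\alpha}+\frac{(h+1)^K}{s},
$$
which proves the proposition.

For the corollary, apply Lemma~\ref{lm:hard} with $K=1$, $q=d^8$, $\ell=2+\lceil(d-1)\log_2q\rceil$, $H=2\ell$ and $M=\lfloor q/(8H)\rfloor$. Since $\ell=O(d\log d)$, condition \eqref{eq:cond} holds for large $d$, and $p\ge1/4$. For $s\le d^{8d}=q^d$, the lower bound for $\Gcal_1$ is at least a constant times $d^{-12}\log^{-4}d$, which exceeds $d^{-13}$ for large $d$. In this model $|V|\le2$, so the constant in the proposition does not depend on $d$. \qed

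\subsection{Proof of Theorem~\ref{thm:emulate}}

\paragraph{Step 1: independent marks.}
If $x$ and $x'$ lie in different parts of the partition, then
$$
D_\Fcal(x,x')=1+\zeta_{j(x)}+\zeta_{j(x')}-\langle\psi(x),\psi(x')\rangle .
$$
The test point and the training points lie in distinct parts except with probability at most $\binom{s+1}{2}s^{-3}\le1/s$. Given the data, marks of distinct parts are i.i.d. At a cost of $1/s$ in the excess risk, we may therefore assume that the neighbors of $x$ are ranked by the scores
$$
N_i=\zeta_i'-\langle\psi(x),\psi(X_i)\rangle,
$$
where the $\zeta_i'$ are i.i.d.\ uniform on $[0,8]$ and independent of the data.

\paragraph{Step 2: the vote.}
Fix $x$, and let $F$ be the continuous distribution function of $N_1$. Since $\|\psi\|<1$, for $1\le t\le7$ we have
\begin{equation}
\label{eq:affine}
\PP(N_i\le t\,|\,X_i,Y_i)=\frac{t+\langle\psi(x),\psi(X_i)\rangle}{8}>0.
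\end{equation}
Thus $F(1)\le1/4$ and $F(7)\ge3/4$. By Hoeffding's inequality, the order statistic $N_{(k+1)}$ lies in $[1,7]$ except with probability at most $2e^{-s/8}$.

Condition on $N_{(k+1)}=t\in[1,7]$. The labels of the $k$ nearest neighbors, taken in random order, are then i.i.d.\ with the law of $Y_1$ given $N_1\le t$. Let $\bar Y$ be their average, and put $\hat\eta(x)=8F(t)\omega(x)\bar Y$. The $k$-NN prediction is ${\rm sign}(\hat\eta(x))$. By \eqref{eq:affine}, the conditional mean of $\hat\eta(x)$ is
$$
8\omega(x)\,\EE[Y_1\bI(N_1\le t)]=t\,\omega(x)\,\EE Y+\Pi\eta(x),\qquad \Pi\eta(x):=\big\langle\phi(x),\EE[\eta(X)\psi(X)]\big\rangle .
$$
Its conditional standard deviation is at most $8\omega(x)/\sqrt k$.

\paragraph{Step 3: the excess risk.}
Integrating over $t$ and $x$ gives
$$
r(D_\Fcal)\le\|\Pi\eta-\eta\|_{L^1(\mu)}+\EE\omega(X)\left(7|\EE Y|+\frac8{\sqrt k}\right)+2e^{-s/8}+\frac1s .
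$$
Lemma~\ref{lm:lewis} bounds the first term and gives $\EE\omega(X)\le2P$. The theorem follows because $k\ge s/3$, $2e^{-s/8}\le3/\sqrt s$ and $16\sqrt3+4\le32$. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

\subsubsection{Upper bound}

By Theorem~\ref{thm:emulate} and Lemma~\ref{lm:features},
$$
r(D_{\Fcal_h})\lesssim h^{-\alpha}+h^K(\tau+s^{-1/2}).
$$
The choice $h=\lceil(\tau+s^{-1/2})^{-1/(\alpha+K)}\rceil$ gives the first term of $\rho_s(\tau)$. The Euclidean upper bound in Theorem~\ref{thm:curse}, which does not involve $\tau$, gives the second.

\subsubsection{Lower bound}

Let $t=\max(\tau,s^{-1/2})$. We apply Lemma~\ref{lm:hard} with
$$
q=\left\lceil\max\{t^{-1/(\alpha+K)},s^{1/(2\alpha+d)}\}\right\rceil,\quad \ell=2+\lceil(d-K)\log_2q\rceil,\quad H=2\ell,\quad M=\left\lfloor\frac{q^K}{8H}\right\rfloor .
$$
We have $s^{1/(2\alpha+d)}\le q\le\lceil\sqrt s\rceil$, so $\ell\lesssim\log s$. For large $s$, uniformly in $\tau$, condition \eqref{eq:cond} holds and $p\ge1/4$. Moreover,
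$$
\bar\Delta=8aq^{-K}\le q^{-\alpha-K}/4\le t/4 .
$$
If $\tau>s^{-1/2}$, we use $\Gcal_2$, whose tasks have $|\EE Y|\le\bar\Delta\le\tau$. Otherwise $s\bar\Delta^2\le1/16$, and we use the exactly balanced family $\Gcal_3$. In both cases every monotone rule has worst-case excess risk at least
$$
\frac{pa}{640\ell^4}\gtrsim\frac{q^{-\alpha}}{\log^4s}\asymp\frac{\rho_s(\tau)}{\log^4s}.
$$
This completes the proof. \qed

\subsection{Lemmas}
\label{sc:lemmas}

\begin{lemma}
\label{lm:hard}
Let $q$, $H$, $M$ and $\ell\ge3$ be positive integers such that
\begin{equation}
\label{eq:cond}
(H/\ell)^{\ell-2}\ge q^{d-K},\qquad q\ge2048\,\ell^6H,\qquad M\le\frac{q^K}{8H},\qquad s\le q^{2\alpha+d}.
\end{equation}
Put
$$
a=\frac{\min(L,1)}{32}\,q^{-\alpha},\qquad p=\frac{4HM}{q^K},\qquad\bar\Delta=\frac{4aH}{\ell q^K}.
$$
There are a view model satisfying Assumption~\ref{ap:view}, with $V\in[0,2]^K$, and finite families $\Gcal_1,\Gcal_2,\Gcal_3$ of tasks satisfying Assumption~\ref{ap:task}(a), with the following properties.
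\begin{enumerate}[label=(\roman*)]
\item In $\Gcal_1$, $|\EE Y|\le a$, $\mu(\eta\ne0)\le2p$, and $|\eta|\ge a/(2\ell^3)$ wherever $\eta\ne0$.
\item In $\Gcal_2$, $|\EE Y|\le\bar\Delta$. In $\Gcal_3$, $\EE Y=0$.
\item Every monotone rule satisfies $\max_{g\in\Gcal_j}r(\hat f)\ge pa/(640\ell^4)$ for $j=1,2$. The same holds for $j=3$ if $s\bar\Delta^2\le1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[q]=\{1,\ldots,q\}$, and let $e_1$ be the first basis vector of $\RR^K$.

\paragraph{Step 1: a model on the lattice.}
By \eqref{eq:cond}, $H\ge\ell$ and $\binom{H-1}{\ell-2}\ge(H/\ell)^{\ell-2}\ge q^{d-K}$. We can therefore choose distinct $\ell$-element sets $T_c\subset\{0,\ldots,H\}$, indexed by $c\in[q]^{d-K}$, each containing $0$ and $H$.

Let $A$ be a random \emph{site} in $[q]^K$ with
$$
\PP(A=z)=\begin{cases}\pi_0,& H<z_1\le q-H,\\ \ell\pi_0,&\text{otherwise}.\end{cases}
$$
Since $2\ell H\le q$, the normalizing constant satisfies $q^{-K}/2\le\pi_0\le q^{-K}$. Independently of $A$, draw $C$ uniformly from $[q]^{d-K}$, and then draw $T$ uniformly from $T_C$. Define the random \emph{cell}
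$$
W=(A+Te_1,C)\in[q+H]\times[q]^{d-1}.
$$
The \emph{candidate set} of a cell $w=(u,c)$ is $S(w)=\{u-te_1:t\in T_c\}$. Distinct cells have distinct candidate sets: $u$ is the element of $S(w)$ with the largest first coordinate, and then $S(w)$ determines $T_c$. We have
\begin{equation}
\label{eq:mass}
\PP(W=w)=\frac{q^{K-d}}{\ell}\sum_{z\in S(w)}\PP(A=z)\ge\pi_0q^{K-d}\ge\frac{q^{-d}}2 .
\end{equation}
For the first inequality, use the term $t=0$ if $u_1\le H$, the term $t=H$ if $u_1>q$, and all $\ell$ terms otherwise.

Call $w$ \emph{interior} if $H<z_1\le q-H$ for all $z\in S(w)$. An interior cell has probability exactly $\pi_0q^{K-d}\le q^{-d}$, and given $W=w$ the site $A$ is uniform on $S(w)$.

\paragraph{Step 2: the view model.}
Let $\theta,\theta'\in\RR^d$ have i.i.d.\ coordinates with the arcsine law on $[-1/8,1/8]$, independent of $(A,C,T)$. The density of $\theta_i+\theta_i'$ is bounded below on $(-1/4,1/4)$. Indeed, after rescaling by $8$, its value at $0\le x<2$ is
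$$
\int_{x-1}^1\frac{\pi^{-2}\,dt}{\sqrt{(1-t^2)(1-(x-t)^2)}}\ge\frac1{2\pi^2}\int_{x-1}^1\frac{dt}{\sqrt{(1-t)(t-x+1)}}=\frac1{2\pi}.
$$
Take $U=(I_K,0)^T$ and
$$
V=\frac{A+\theta_{1:K}}q,\qquad\epsilon^0=\frac{(Te_1,C)+(0,\theta_{K+1:d})+\theta'}q,
$$
so that $UV+\epsilon^0=(W+\theta+\theta')/q$. The matrix $\Lambda=\Var(V)$ is diagonal, with entries bounded above and below by positive absolute constants.

We obtain $\epsilon$ from $\epsilon^0$ by three operations. First, multiply each of the last $d-K$ coordinates by an independent random sign. The coordinates are now uncorrelated, with variances at most $4$. Second, add to coordinate $i$ an independent symmetric variable $\pm\sigma_i$, with $\sigma_i\in[3,4]$ chosen to make its variance $16$. Third, subtract the mean. Then $\epsilon$ has a density, is centered and is independent of $V$. Also $\Var(\epsilon)=16I_d$ and $\|\epsilon\|\le7\sqrt d$.

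The support of $X=UV+\epsilon$ consists of $2^{2d-K}$ equally likely isometric copies of the array of cubes
$$
\left(w+[-1/4,1/4]^d\right)/q,\qquad w\in[q+H]\times[q]^{d-1}.
$$
Any two of these cubes, in the same copy or not, are at distance at least $1/(2q)$. Observing $X$ is thus equivalent to observing $W$, the random signs and $\theta+\theta'$. The signs and $\theta+\theta'$ are independent of $(A,W)$, so the law of $A$ given $X$ equals its law given $W$.

By \eqref{eq:mass}, the density of $X$ is bounded below on its support by a constant depending only on $d$. Consider a ball of radius $t\le1$ centered in the support. If $t\le4\sqrt d/q$, a fixed fraction of its volume lies in the cube containing its center. Otherwise it contains at least a constant times $(tq)^d$ whole cubes. In both cases its mass is at least a constant times $t^d$, with constants depending only on $d$. This verifies Assumption~\ref{ap:view}.

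\paragraph{Step 3: hypothesis construction.}
A \emph{block} is a set of sites $Q=\{y+ie_1:1\le i\le4H\}$ whose first coordinates all lie in $(2H,q-2H]$. There are at least $q^{K-1}(q/(4H)-2)\ge q^K/(8H)$ disjoint blocks. Fix $M$ of them.

A candidate set lies on a line parallel to $e_1$ and has diameter $H$. So every cell whose candidate set meets a block is interior, and these cells have total probability at most $5HM\pi_0\le2p$. Call $w=(y+ie_1,c)$ a \emph{central} cell of $Q$ if $2H<i\le3H$. The central cells have total probability $MH\pi_0\ge p/8$. If $w$ is a central cell of $Q$, then for every cell $\tilde w$,
\begin{equation}
\label{eq:inside}
S(\tilde w)\cap S(w)\ne\emptyset\quad\Longrightarrow\quad S(\tilde w)\subset Q .
\end{equation}

Let $\vartheta=(\xi,\gamma,\chi)$ have independent coordinates, each uniform on its range:
$$
\xi_z\in\{0,1,\ldots,\ell\},\qquad\gamma_Q\in\{\tfrac12,\tfrac32,\ldots,\ell^2-\tfrac12\},\qquad\chi\in\{0,1\}.
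$$
Here $Q$ runs over the $M$ blocks and $z$ over their sites. Put $b=a/\ell^2$, and define
$$
G(z)=b(\ell\xi_z-\gamma_Q)\quad\text{for }z\in Q,
$$
with $G=0$ outside the blocks. Then $|G|\le a$. Write
$$
\bar G=\sum_z\PP(A=z)G(z),\qquad\Delta=b\pi_0\left(4H(\ell-1)-\ell^2\right),
$$
and note that $0<\Delta\le\bar\Delta\le b/8$. For each value of $\vartheta$, define a task in each family by
$$
g(V)=G(A)-\nu,\qquad\nu=\begin{cases}0&\text{in }\Gcal_1,\\ \bar G+\chi\Delta&\text{in }\Gcal_2,\\ \bar G&\text{in }\Gcal_3.\end{cases}
$$
This is well defined because $V$ determines $A$. By Step 2, $\eta(X)=\EE(G(A)|W)-\nu$, so we may regard $\eta$ as a function of the cell.

Both $g$ and $\eta$ are bounded by $3a$, have oscillation at most $2a$, and are constant on cubes at mutual distance at least $1/(2q)$. Since $2a\le L(2q)^{-\alpha}$, they are $\alpha$-H\"older with constant $L$ on the supports of $V$ and $X$. We extend $g$ to $\RR^K$ by $\inf_{v'}\{g(v')+L\|v-v'\|^\alpha\}$, truncated to $[-1,1]$, with $v'$ ranging over the support of $V$. So Assumption~\ref{ap:task}(a) holds.

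The claims about $\EE Y$ follow from $\EE Y=\bar G-\nu$. In $\Gcal_1$, $\eta(w)=0$ unless $S(w)$ meets a block. In that case $\eta(w)$ is an average of $\ell$ integer multiples of $b/2$, and so is an integer multiple of $b/(2\ell)=a/(2\ell^3)$. This proves (i) and (ii).

\paragraph{Step 4: pairing the hypotheses.}
Fix a family and a central cell $w$ of a block $Q$, and write $S=S(w)$. Let $E_w$ be the set of $\vartheta$ such that
$$
\xi_z\le\ell-1\ \text{ for all }z\in S,\qquad\gamma_Q=\sum_{z\in S}\xi_z+\frac12,\qquad|\bar G|\le\frac b8,\qquad\chi=0 .
$$
The first two conditions hold with probability $(\ell/(\ell+1))^\ell\ell^{-2}\ge1/(e\ell^2)$. Under the prior, $\bar G$ is a sum of $M$ independent centered terms, each bounded by $4H\pi_0a$. Since $4HM\pi_0\le1$, its variance is at most $4Ha^2/q$. Chebyshev's inequality and \eqref{eq:cond} give
$$
\PP(|\bar G|>b/8)\le\frac{256H\ell^4}{q}\le\frac1{8\ell^2}.
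$$
Hence $\PP(E_w)\ge\frac12(\frac1e-\frac18)\ell^{-2}\ge1/(10\ell^2)$.

For $\vartheta\in E_w$, define $\vartheta'$ by adding $1$ to $\xi_z$ for each $z\in S$, adding $\ell-1$ to $\gamma_Q$, and setting $\chi=1$. The new offset is at most $\ell(\ell-1)+\frac12+\ell-1=\ell^2-\frac12$, so $\vartheta'$ is in the support of the prior. The map $\vartheta\mapsto\vartheta'$ is injective, and its image is disjoint from $E_w$. Marking the quantities attached to $\vartheta'$ with a prime, we have
$$
G'-G=b\left(\ell\,\bI_S-(\ell-1)\,\bI_Q\right),\qquad\bar G'=\bar G-\Delta .
$$
It follows that $\nu'=\nu-\delta$, where $\delta=0$ in $\Gcal_1$ and $\Gcal_2$, and $\delta=\Delta$ in $\Gcal_3$. For any cell $\tilde w$,
$$
\eta'(\tilde w)-\eta(\tilde w)-\delta=b\left\{\ell\,\PP(A\in S|W=\tilde w)-(\ell-1)\,\PP(A\in Q|W=\tilde w)\right\}.
$$
If $S(\tilde w)$ misses $S$, the right side is at most $0$. Otherwise \eqref{eq:inside} applies, $\tilde w$ is interior, and the right side equals $b(|S(\tilde w)\cap S|-\ell+1)$. This is $b$ for $\tilde w=w$. For $\tilde w\ne w$ it is at most $0$, because the candidate sets are distinct. Therefore
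\begin{equation}
\label{eq:order}
\eta'\le\tilde\eta:=\eta+\delta+b\,\bI(W=w).
\end{equation}
On the other hand, $\eta(w)=-b/2-\nu$ with $|\nu|\le b/8$, and $\eta'(w)=\eta(w)+b+\delta$. Thus
\begin{equation}
\label{eq:signs}
\eta(w)\le-b/4\qquad\text{and}\qquad\eta'(w)\ge b/4 .
\end{equation}

\paragraph{Step 5: monotonicity and testing.}
Let $\PP_\eta$ denote the law of the training data and the randomness of the rule when the $X_i$ have law $\mu$ and the regression function is $\eta$. Since $|\tilde\eta|\le1$, the law $\PP_{\tilde\eta}$ is also defined, although $\tilde\eta$ need not come from a task.

Generate the labels under $\eta'$ and $\tilde\eta$ by thresholding the same uniform variables. By \eqref{eq:order}, each label under $\eta'$ is at most the corresponding label under $\tilde\eta$. For a monotone rule and any $x$, it follows that
$$
\PP_{\eta'}(\hat f(x)=1)\le\PP_{\tilde\eta}(\hat f(x)=1).
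$$
Bounding the Kullback--Leibler divergence of each label by its $\chi^2$ divergence, and using $|\eta|\le1/2$, we get
$$
{\rm KL}(\PP_{\tilde\eta}\|\PP_\eta)\le s\,\EE\frac{(\tilde\eta-\eta)^2}{1-\eta^2}\le4s\left(\delta^2+b^2q^{-d}\right)\le\frac12 .
$$
The last step uses $s\delta^2\le1/16$ and $sb^2q^{-d}\le a^2q^{2\alpha}\le1/16$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence
$$
\PP_\eta(\hat f(x)=1)+\PP_{\eta'}(\hat f(x)=-1)\ge\frac12 .
$$

Let $r_\vartheta(x)=|\eta(x)|\,\PP_\eta(\hat f(x)\ne f^\ast(x))$ be the pointwise excess risk. For $x$ in the cell $w$ and $\vartheta\in E_w$, the last display and \eqref{eq:signs} give $r_\vartheta(x)+r_{\vartheta'}(x)\ge b/8$. The prior is uniform and the pairs $\{\vartheta,\vartheta'\}$ are disjoint, so the prior mean of $r_\vartheta(x)$ is at least $b/(80\ell^2)$. Integrating over all central cells shows that the prior mean of $r(\hat f)$ is at least
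$$
\frac p8\cdot\frac b{80\ell^2}=\frac{pa}{640\ell^4},
$$
which proves (iii).
\end{proof}

\begin{lemma}
\label{lm:lewis}
Every subspace $\Fcal\subset L^\infty(\mu)$ of finite dimension $P\ge1$ has a basis satisfying \eqref{eq:lewis}. For such a basis, $\EE\omega(X)\le2P$, and $\Pi\eta=\langle\phi,\EE[\eta\phi/\omega]\rangle$ satisfies
$$
\|\Pi\eta-\eta\|_{L^1(\mu)}\le\sqrt2\inf_{f\in\Fcal}\|\eta-f\|_{L^2(\mu)} .
$$
\end{lemma}

\begin{proof}
We follow the variational argument of \citet{lewis78}. Start from any basis $\phi^0$, and for invertible $P\times P$ matrices $\Gamma$ let
$$
J(\Gamma)=\EE\left(P^2+\|\Gamma\phi^0(X)\|^2\right)^{1/2}-\log|\det\Gamma| .
$$
The map $\Gamma\mapsto\EE\|\Gamma\phi^0(X)\|$ is a norm, and $\log|\det\Gamma|\le P\log\|\Gamma\|$. So $J\to\infty$ as $\|\Gamma\|\to\infty$ or $\det\Gamma\to0$, and $J$ has a minimizer $\Gamma$. Put $\phi=\Gamma\phi^0$. Differentiating $J((I+t\Xi)\Gamma)$ at $t=0$ gives $\EE[\phi^T\Xi\phi/\omega]={\rm Tr}(\Xi)$ for every matrix $\Xi$, which is \eqref{eq:lewis}.

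Taking the trace in \eqref{eq:lewis} and using $\omega\ge P$, we obtain
$$
\EE\omega=\EE\frac{\|\phi\|^2}{\omega}+\EE\frac{P^2}{\omega}\le2P .
$$
By \eqref{eq:lewis}, $\Pi$ is the orthogonal projection onto $\Fcal$ in $L^2(\omega^{-1}d\mu)$. For any $f\in\Fcal$, the Cauchy--Schwarz inequality then gives
$$
\|\Pi\eta-\eta\|_{L^1(\mu)}^2\le\EE\omega\cdot\EE\frac{(\Pi\eta-\eta)^2}{\omega}\le2P\,\EE\frac{(f-\eta)^2}{\omega}\le2\|f-\eta\|_{L^2(\mu)}^2 ,
$$
as claimed.
\end{proof}

\begin{lemma}
\label{lm:features}
Suppose Assumptions~\ref{ap:view}(b) and \ref{ap:task}(a) hold. For every integer $h\ge1$, the space $\Fcal_h$ consists of bounded functions, $1\le\dim\Fcal_h\le(h+1)^K$, and
$$
\inf_{f\in\Fcal_h}\|\eta-f\|_{L^\infty(\mu)}\le Ch^{-\alpha},
$$
where $C$ depends only on $K$, $\alpha$, $L$ and the bound on $\|V\|$.
\end{lemma}

\begin{proof}
Boundedness and the dimension bound follow from the definition. For a polynomial $\pi$, let $\tilde\pi(v)=\EE\,\pi(v+U^T\epsilon)$. The noise of the second view is independent of $(V,X)$, so
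$$
\EE(\pi(U^TX')|X)=\EE(\tilde\pi(V)|X).
$$
The linear map $\pi\mapsto\tilde\pi$ preserves the terms of highest degree, and is therefore a bijection on the polynomials of degree at most $h$. Thus $\Fcal_h$ contains $\EE(\tilde\pi(V)|X=\cdot)$ for every such polynomial $\tilde\pi$.

The multivariate Jackson theorem \citep[Chapter~5]{timan63} states that a function on $[-R,R]^K$ that is $\alpha$-H\"older with constant $L$ is uniformly within $C_KL(R/h)^\alpha$ of a polynomial of degree at most $h$. Apply it to $g$, with $R$ any bound on $\|V\|$, and take conditional expectations given $X$.
\end{proof}

\end{document}
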